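# The cost of optimal dual control for Terrain-Aided Navigation in forward flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the optimal long-run cost of joint estimation and control in Terrain-Aided Navigation. The vehicle moves forward at bounded speed, by several correlation lengths per step, and is subject to bounded dead-reckoning errors. It measures a known map in Gaussian noise of variance $\sigma^2$. The map is a sample of a bounded Lipschitz stationary field with finite range of dependence and positive integrated covariance. It is shown that a certainty-equivalent controller is mean-square stabilising for arbitrarily large noise, on a line and in the plane. A lower bound on the estimation cost is also proved, valid for almost every map and for every feedback policy, however it probes. For large $\sigma$, the optimal cost on a line is $\sigma^4$ up to logarithms. In the plane, it lies between $\exp(c\sqrt\sigma)$ and $\exp(C\sigma^2)$. Finally, the map-averaged Fisher information surrogate is only $O(\sigma)$. On increasingly rough maps it tends to zero, while the best achievable estimation cost tends to infinity.

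## 1. Introduction

When the state of a system is only partly observed, a control both moves the state and changes what will be learnt about it. This is the dual effect [2]. Terrain-Aided Navigation (TAN) is a standard instance: a vehicle compares altimeter readings with a map [3], and its route decides which part of the map it reads. Flayac, Dahia, Hérissé and Jean [1] formulate such problems as one optimisation, whose cost is the sum of a control term and an estimation term, and they take TAN as their example. Their work leads to two questions.

First, is the optimal cost bounded over long horizons? Closed-loop moment stability is named as a goal in [1], but the error bounds obtained there grow with time. In TAN, one reading is compatible with a whole level set of the map, so the posterior distribution is multimodal and linearisation does not settle the matter.

Secondly, what does probing achieve, and how should it be measured? Explicit dual controllers replace the estimation term by an a priori measure of information [4]. In [1], this measure is interpreted as an approximation of the optimal estimation error, and the Fisher information [5] is suggested for TAN. It remains the usual criterion for the design and analysis of routes [6, 7]. A per-step analysis of belief concentration, with regimes in which control does not improve it, is given in [8]. To judge a surrogate, one needs a lower bound on the true long-run error that holds for all controllers, including those that inspect the whole map and react to every reading.

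The closest mathematical work has no control variable. It concerns the detection of a random path in noise [9, 10] and the tracking of a random walk from noisy images, which has been studied numerically and by methods of statistical physics [11, 12]. The likelihood ratio in the image problem is the partition function of a directed polymer, whose planar free energy was analysed by Lacoin [13] and by Berger and Lacoin [14]. In the polymer model, the environment is renewed at each step and is independent of the past. Here the map is fixed, and feedback makes the route depend on it.

In this paper, both questions are addressed for forward flight over a random map. We construct a stabilising output feedback with an explicit cost, and we prove a lower bound over all feedback policies. The two bounds match up to logarithms on a line. In the plane they do not match, but they show that the optimal cost is finite and larger than any power of the noise level. It follows that the Fisher surrogate can be wrong by a superpolynomial factor and can rank maps in the wrong order. To our knowledge, these are the first two-sided bounds on the optimal dual control cost in TAN.

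Section 2 fixes notations and Section 3 describes the model. Section 4 states the main result. Sections 5 and 6 contain the lower and upper bounds. Section 7 draws the consequences for Explicit dual control. The longer proofs are in the appendices.

## 2. Notations

Throughout, $d\in\{1,2\}$. The Euclidean norm is $|\cdot|$, the first coordinate of $x$ is $x^{(1)}$, and $\|\cdot\|_r$ is an $L^r$ norm. We set $G_1(n)=\sqrt n$ and $G_2(n)=\log n$.

Positive constants $c,C$ may change from line to line. They depend on the objects in Assumptions 3.1–3.3, and on the parameters $\delta,\varepsilon$ where these occur. They never depend on time, on the policy, on $\sigma$, or on the scale $\ell$ introduced below.

We use the following inequality [15]. If $r\ge2$ and $(D_s)_{s\ge1}$ are martingale differences following an initial variable $D_0$, then
$$\Big\|D_0+\sum_{s\ge 1}D_s\Big\|_r^2\le\|D_0\|_r^2+(r-1)\sum_{s\ge1}\|D_s\|_r^2. \tag{1}$$

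## 3. Elements of Terrain-Aided Navigation

### 3.1 Setup

The horizontal position $X_k\in\mathbb R^d$ and the readings $Y_k$, $k\geq1$, satisfy
$$X_{k+1}=X_k+U_k+\xi_{k+1},\qquad X_0=0,\qquad Y_k=h(X_k)+\eta_k. \tag{2}$$
The map $h$ and the i.i.d. sequences $(\xi_k)$ and $(\eta_k)$ are independent, and $\eta_k\sim\mathcal N(0,\sigma^2)$.

This is a kinematic version of the example in [1]. The altitude is known, $U_k$ is the commanded displacement, $\xi_k$ is the dead-reckoning error, and the altimeter noise is Gaussian. The case $d=1$ describes a vehicle on a road or a rail.

**Assumption 3.1.** The error $\xi_k$ is centred, has a bounded density $p$, and satisfies $|\xi_k|\le b$. Its covariance is denoted by $\Sigma$.

**Assumption 3.2.** The field $h$ is stationary and centred, satisfies $|h|\le H$, and has a deterministic Lipschitz constant. Its restrictions to two sets at distance at least $1$ are independent. Its covariance $R(z)=E[h(0)h(z)]$ satisfies $A:=\int R>0$.

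An example is the field $(\frac12-\operatorname{dist}(x,\mathcal P))_+$ minus its mean, where $\mathcal P$ is a Poisson process. For $0<\ell\le1$, the rougher map $h_\ell(x)=h(x/\ell)$ has range of dependence $\ell$.

**Assumption 3.3.** The controls take values in a bounded set $\mathcal U$ that contains a cube $v+[-1,1]^d$. Every $U\in\mathcal U$ satisfies $U^{(1)}\ge b+3$.

Thus the vehicle may steer and change speed, but it cannot stop or turn back. A *policy* chooses $U_k$ and an estimate $\widehat X_k$ as measurable functions of the whole map, of $Y_1,\dots,Y_k$, and possibly of an independent random seed.

We write $X_t=c_t+S_t$, where $c_t=U_0+\dots+U_{t-1}$ and $S_t=\xi_1+\dots+\xi_t$. A *plan* is a deterministic sequence $(c_t)$ with any initial point and with increments in $\mathcal U$. Expectation over the walk alone is denoted by $E_S$.

Let $p_t$ be the density of $S_t$, and let $\tilde p_t$ be the density of the difference of two independent copies of $S_t$. Normalised sums of centred i.i.d. vectors with bounded density and finite variance have densities that converge uniformly to the Gaussian density [16, Theorem 19.1]. Hence $\|p_t\|_\infty\le Ct^{-d/2}$ and, for $d=2$,
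$$t\,\tilde p_t(z)\longrightarrow a:=\frac1{4\pi\sqrt{\det\Sigma}}\quad\text{uniformly on }|z|\le2. \tag{3}$$

### 3.2 Likelihood ratios

For a positive noise density $f$, set
$$\bar f(y)=E f(y-h(0)),\qquad m(y,\alpha)=\frac{f(y-\alpha)}{\bar f(y)}-1.$$
The function $m$ is centred in each variable:
$$E\,m(y,h(0))=0,\qquad\int m(y,\alpha)\bar f(y)\,dy=0. \tag{4}$$

Let $\mathbb Q$ be the law under which the map keeps its distribution and the $Y_t$ are i.i.d. with density $\bar f$, independently of the map. For a policy without a seed, the law of $(S,h,Y_1,\dots,Y_n)$ has density
$$\prod_{t\le n}\big(1+m(Y_t,h(c_t+S_t))\big) \tag{5}$$
with respect to the product of the law of $S$ and $\mathbb Q$.

A *chain* is a finite sequence of points whose first coordinates increase by at least $2$ at each step. Along chains, a fixed map retains two properties of an independent environment.

**Lemma 3.1.** *Let $F$ be bounded and symmetric on $[-H,H]^2$, with $E F(h(0),\alpha)$ independent of $\alpha$. For any chains $x,x'$ of length $q$,*
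$$E\prod_{i\le q}F(h(x_i),h(x_i'))=\prod_{i\le q}E F(h(x_i),h(x'_i)).$$

**Lemma 3.2.** *Let $|\psi_i|\le1$ and $E\psi_i(h(0))=0$. Let $g$ be a bounded function on $(\mathbb R^d)^q$, with bounded support, that vanishes outside the set of chains. For $r\ge2$,*
$$\Big\|\int g(x)\prod_{i\le q}\psi_i(h_\ell(x_i))\,dx\Big\|_r^2\le(4r\ell^d)^q\|g\|_2^2.$$

*Proof.* See Appendix A. ∎

For Gaussian noise with $\sigma\ge1$, take $F(\alpha,\alpha')=\int m(y,\alpha)m(y,\alpha')\bar f(y)\,dy$. Jensen's inequality gives $\bar f\ge e^{-H^2/2}f$, so $|F|\le e^{2H^2}$. The function $\kappa(z)=EF(h(0),h(z))$ is therefore bounded uniformly in $\sigma$, and it vanishes for $|z|\ge1$. Write $m_i=m(Y_i,h(x_i))$ and $m_i'=m(Y_i,h(x_i'))$. Lemma 3.1, applied to $F$ and to $1+F$, gives
$$E_{\mathbb Q}\prod_i m_im_i'=\prod_i\kappa(x_i-x_i'),\qquad E_{\mathbb Q}\prod_i(1+m_i)(1+m_i')=\prod_i\big(1+\kappa(x_i-x'_i)\big). \tag{6}$$

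## 4. Coupled optimal estimation and control

### 4.1 The optimisation problem

The vehicle must follow the reference $kv$ and estimate its position. The long-run average version of the coupled problem of [1] is
$$J^*(\sigma)=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\sum_{k<T}E\Big[|X_k-kv|^2+|X_k-\widehat X_k|^2\Big],$$
where the expectation includes the map.

### 4.2 Main result

**Theorem 4.1.** *Under Assumptions 3.1–3.3, $J^*(\sigma)$ is finite for every $\sigma>0$. Moreover, for every $\delta>0$ and all sufficiently large $\sigma$,*
$$c\,\frac{\sigma^4}{\log^6\sigma}\le J^*(\sigma)\le C\sigma^4\log^5\sigma\qquad\text{if }d=1,$$
$$\exp(c\sqrt\sigma)\le J^*(\sigma)\le\exp\Big((1+\delta)\frac{4\pi\sqrt{\det\Sigma}}{A}\,\sigma^2\Big)\qquad\text{if }d=2.$$
*The upper bounds are achieved by a certainty-equivalent controller. The lower bounds hold for the estimation term alone, conditionally on almost every map, and for every policy.*

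*Proof.* The upper bounds follow from Theorem 6.3 and (10), used with a smaller $\delta$. They imply finiteness for every $\sigma$, since a policy may add noise to its readings.

For the lower bounds, apply Theorem 5.2 with $\ell=1$. When $\log n\le\sigma^2$, the left-hand side of (8) is at most $C\sigma^{-2}G_d(n)\log^3n$. For a small constant $c'$, one may thus take $n=\lfloor c'\sigma^4/\log^6\sigma\rfloor$ if $d=1$, and $n=\lfloor\exp(c'\sqrt\sigma)\rfloor$ if $d=2$. Fatou's lemma transfers (9) to $J^*$. ∎

*Remark 4.1.* The theorem limits the value of probing. Suppose that a large cost level $J$ is prescribed in the plane. A controller that does not probe meets it if $\sigma^2\le c\log J$. No controller meets it if $\sigma^2\ge C\log^4J$. On a line, the two thresholds are $c\sqrt J/\log^{5/2}J$ and $C\sqrt J\log^3J$. In both cases, optimal dual control increases the tolerable noise variance by at most a power of $\log J$.

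## 5. A lower bound for every dual controller

For a fixed plan, one could expand the product (5) and use orthogonality under $\mathbb Q$. Under feedback this fails, because $c_t$ depends on the map and on earlier readings. We remove the decisions one at a time, starting from the last. Each removal leaves a martingale, and the choice of one nominal position costs only a constant factor in $L^r$ when $r$ is logarithmic in the number of choices.

**Proposition 5.1.** *Consider the map $h_\ell$ and a positive noise density for which $|m|\le B$ on $\mathbb R\times[-H,H]$. Let $\mathcal G\subset\mathbb R^d$ be finite and let $r\ge\max(2,\log|\mathcal G|)$. For $1\le t\le n$, let $c_t\in\mathcal G$ be any measurable function of $(h,Y_1,\dots,Y_{t-1})$, with $c^{(1)}_{t+1}-c^{(1)}_t\ge b+2$. Assume that*
$$\theta:=4e^2r^2B^2\ell^d\sum_{t\le n}\|p_t\|_2^2<1.$$
*For measurable $\varphi:\mathbb R^d\to[0,1]$, let $w(\varphi)=E_S\big[\varphi(S_n)\prod_{t\le n}(1+m(Y_t,h_\ell(c_t+S_t)))\big]$. Then*
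$$\|w(\varphi)-E\varphi(S_n)\|_{L^r(\mathbb Q)}^2\le\frac\theta{1-\theta}. \tag{7}$$

*Proof.* See Appendix B. ∎

When $\theta$ is small, $n$ readings therefore say almost nothing about the sign of the accumulated drift. A controller could still search for exceptional regions of the map. The proof of the next theorem shows that it cannot spend most of its time in them.

**Theorem 5.2.** *Under Assumptions 3.1–3.3, there exist $c>0$ and $n_0$ with the following property. Let $\sigma\ge1$, $0<\ell\le1$ and $n\ge n_0$ satisfy*
$$\ell^d\Big(e^{4H\sqrt{\log n}/\sigma}-1\Big)^2\log^2(n/\ell)\,G_d(n)\le c. \tag{8}$$
*Then, for almost every realisation of the map $h_\ell$, every policy satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{k<T}E\big[|X_k-\widehat X_k|^2\,\big|\,h\big]\ge cn. \tag{9}$$

*Proof.* See Appendix C. ∎

## 6. Closed-loop stability

### 6.1 Error bounds along a fixed plan

The first step is a test that recognises whether readings were taken near a given plan. Let $P_x$ be the law of the system when $X_t=c_t+x+S_t$, and set $\beta=\lceil2b\rceil+4$.

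**Lemma 6.1.** *Let $\varepsilon,\delta\in(0,1)$ and $\sigma\ge1$. There is an integer $n$, which may be taken larger than any prescribed constant, such that $N=\beta n$ satisfies*
$$N\le C\sigma^4\quad(d=1),\qquad N\le C\exp\Big((1+\delta)\frac{\sigma^2}{aA}\Big)\quad(d=2), \tag{10}$$
*and the following holds. For every plan there is an event $\mathcal A$ with*
$$\mathbb Q(\mathcal A)\le\varepsilon,\qquad P_x(\mathcal A)\ge1-\varepsilon\quad\text{for all }|x|\le2\sqrt N.$$
*This event depends only on $Y_1,\dots,Y_n$ and on the map within distance $(b+1)n$ of $\{c_1,\dots,c_n\}$.*

*Proof.* See Appendix D. ∎

**Lemma 6.2.** *Fix a sufficiently small $\varepsilon$, depending only on $b$, and take $N$ from Lemma 6.1. For every plan and every $L\ge1$, the likelihood ratio $W_L=E_S\prod_{t\le L}(1+m(Y_t,h(c_t+S_t)))$ satisfies*
$$E_{\mathbb Q}\sqrt{W_L}\le e^{3-3L/N}.$$

*Proof.* See Appendix E. ∎

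*Remark 6.1.* These two lemmas adapt polymer methods to a fixed map. The fractional moment and coarse-graining argument follows [13, 14]. The multilinear statistic used in the plane, including the choice of its degree, comes from [14]. Its variance under $P_x$ needs a different argument, since two paths may read the same terrain at different times.

### 6.2 A stabilising output feedback

Let $\Lambda=\lceil C_0N\log N\rceil$, where $C_0$ is large enough that $\Lambda\ge16b^2$ and $2\log(2\Lambda+1)\le\Lambda/N$. Use the estimator $\widehat X_k=E[X_k\mid h,Y_1,\dots,Y_k]$.

At time $j\Lambda$, round each coordinate of $\widehat X_{j\Lambda}-j\Lambda v$ to the nearest integer and clip it to $[-\Lambda,\Lambda]$. Call the resulting vector $a_j$, and apply
$$U_k=v-a_j/\Lambda,\qquad j\Lambda\le k<(j+1)\Lambda. \tag{11}$$

**Theorem 6.3.** *Under Assumptions 3.1–3.3, and for $\sigma\ge1$, the feedback (11) satisfies*
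$$\sup_kE\Big[|X_k-kv|^2+|X_k-\widehat X_k|^2\Big]\le CN\log^5N.$$

*Proof.* See Appendix F. ∎

The period $\Lambda$ is chosen so that the number of possible routes grows more slowly than the bound of Lemma 6.2 decays. The estimation error then depends only logarithmically on the tracking error, which allows the loop to be closed.

## 7. An application to Explicit dual control

Along a plan, the posterior Cramér–Rao recursion [5], with the information averaged over the map, reads
$$\Pi_0=0,\qquad\Pi_{k+1}^{-1}=(\Pi_k+\Sigma_0)^{-1}+\sigma^{-2}E\big[\nabla h_\ell(0)\nabla h_\ell(0)^{\mathsf T}\big].$$
Here $\Sigma_0$ is a fixed positive definite matrix. It is the inverse Fisher information of $p$ when that information is finite, or $\Sigma$ in the usual Gaussian approximation. The surrogate for the estimation cost is $\operatorname{tr}\Pi_k$.

**Proposition 7.1.** *Under Assumptions 3.1–3.3, $\sup_k\operatorname{tr}\Pi_k\le C\sigma\ell$. However, for fixed $\sigma\ge1$ and all sufficiently small $\ell$, the long-run estimation cost of every policy on almost every map $h_\ell$ is at least $c/\ell$ if $d=1$, and at least $\exp(c\log^2(1/\ell))$ if $d=2$.*

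*Proof.* The smallest eigenvalue $\gamma$ of $E[\nabla h\nabla h^{\mathsf T}]$ is positive. Otherwise $h$ would be constant in some direction, and the finite range would force $R(0)=0$.

Set $\pi=\sigma\ell\sqrt{\|\Sigma_0\|/\gamma}$. Since
$$\frac1\pi-\frac1{\pi+\|\Sigma_0\|}\le\frac{\|\Sigma_0\|}{\pi^2}=\frac\gamma{\sigma^2\ell^2},$$
induction gives $\Pi_k\preceq\pi I$.

For the second claim, take $n=\lfloor1/\ell\rfloor$ if $d=1$. If $d=2$, take $n=\lfloor\exp(c'\log^2(1/\ell))\rfloor$ with $8H\sqrt{c'}\le1$. In both cases the left-hand side of (8) tends to zero with $\ell$. ∎

*Remark 7.1.* For $\ell=1$, the surrogate is $O(\sigma)$, whereas the best achievable error is $\sigma^{4+o(1)}$ on a line and superpolynomial in the plane. As $\ell\to0$, the surrogate improves while the true error diverges. No route optimisation repairs this, since the lower bound covers every policy.

The quantity that governs our planar upper bound is the integrated covariance $A$, which is the spectral density of the map at frequency zero. Passing from $h$ to $h_\ell$ multiplies it by $\ell^d$, but multiplies the Fisher information by $\ell^{-2}$.

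## 8. Conclusion

For forward flight over a known random map, the coupled estimation and control problem has a finite average cost at every noise level. The optimal cost has been determined up to logarithms on a line and shown to be superpolynomial in the plane. The Fisher surrogate captures neither its growth with the noise nor its dependence on roughness.

The exact planar order remains open: there is a gap between the exponents $\sqrt\sigma$ and $\sigma^2$. The proofs also rely on Assumption 3.3, and say nothing about a vehicle that can hover over a landmark.

## Appendix A. Proof of Lemmas 3.1 and 3.2

**Lemma 3.1.** By symmetry, suppose that $x_q^{(1)}\ge x_q'^{(1)}$.

If $|x_q-x'_q|\ge1$, then $x_q$ is at distance at least $1$ from all other points of both chains. Integrating out $h(x_q)$ replaces the last factor by a constant, which is also its expectation.

If $|x_q-x_q'|<1$, then both points are at distance at least $1$ from all earlier points. The last factor is then independent of the others. Induction on $q$ concludes. ∎

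**Lemma 3.2.** Write the integral as $\int Z(x)\psi_q(h_\ell(x))\,dx$, where $Z(x)$ is the integral over the first $q-1$ points. The variable $Z(x)$ depends only on the map at points with first coordinate at most $x^{(1)}-2$.

Tile $\mathbb R^d$ by cubes of side $\ell$, and split them into $2^d$ classes by the parity of their indices. Order each class lexicographically, starting with the first coordinate. The map on a cube $\Delta$ is independent of all terrain used by $Z$ on $\Delta$ and by the earlier cubes of its class. Hence the variables $D_\Delta=\int_\Delta Z\,\psi_q(h_\ell)$ are martingale differences within each class.

By the Minkowski and Cauchy–Schwarz inequalities, $\|D_\Delta\|_r^2\le\ell^d\int_\Delta\|Z(x)\|_r^2\,dx$. By (1), the squared norm of the whole integral is at most $2^dr\ell^d\int\|Z(x)\|_r^2\,dx$. Induction on $q$ concludes. ∎

## Appendix B. Proof of Proposition 5.1

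All norms are taken under $\mathbb Q$. For a function $\Psi$ of the walk and the map, set
$$w_t(\Psi)=E_S\Big[\Psi\prod_{s<t}\big(1+m(Y_s,h_\ell(c_s+S_s))\big)\Big].$$
Telescoping the product gives
$$w_t(\Psi)=E_S\Psi+\sum_{s<t}w_s\big(m(Y_s,h_\ell(c_s+S_s))\,\Psi\big). \tag{12}$$

A *word* is a deterministic sequence $\pi=((t_i,\gamma_i,y_i))_{i\le q}$ with $1\le t_1<\dots<t_q\le n$, $\gamma_i\in\mathcal G$, $y_i\in\mathbb R$ and
$$\gamma^{(1)}_{i+1}-\gamma_i^{(1)}\ge(b+2)(t_{i+1}-t_i).$$
For a nonempty word, define
$$\Psi_\pi=\varphi(S_n)\prod_{i\le q}m(y_i,h_\ell(\gamma_i+S_{t_i})),\qquad\nu(\pi)=\big\|\mathbf 1_{\{c_{t_1}=\gamma_1\}}\,w_{t_1}(\Psi_\pi)\big\|_r.$$
Let $\nu_I$ be the supremum of $\nu(\pi)$ over words with time set $I=\{t_1,\dots,t_q\}$.

**The term without decisions.** The points $\gamma_i+S_{t_i}$ form a chain. Integrating against their density, and using (4) and Lemma 3.2, we obtain
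$$\|E_S\Psi_\pi\|_r^2\le b_I:=(4rB^2\ell^d)^q\prod_{i\le q}\|p_{t_i-t_{i-1}}\|_2^2,\qquad t_0=0. \tag{13}$$

**Removing one decision.** For $s<t_1$, let $(s,\gamma,y)\pi$ denote $\pi$ with one letter added in front. Set
$$D_s=\mathbf 1_{\{(s,c_s,Y_s)\pi\text{ is a word}\}}\;w_s\big(\Psi_{(s,c_s,Y_s)\pi}\big).$$
On the event $\{c_{t_1}=\gamma_1\}$, all these indicators equal one. On that event, (12) therefore gives $w_{t_1}(\Psi_\pi)=E_S\Psi_\pi+\sum_{s<t_1}D_s$.

The indicator in $D_s$, the point $c_s$ and the functional $w_s$ are determined by $(h,Y_1,\dots,Y_{s-1})$. Under $\mathbb Q$, the reading $Y_s$ is independent of these variables. By (4), the $D_s$ are martingale differences following the initial $\sigma$-algebra generated by $h$. Splitting according to the value of $c_s$ gives
$$E_{\mathbb Q}|D_s|^r=\sum_\gamma\int\nu((s,\gamma,y)\pi)^r\,\bar f(y)\,dy\le|\mathcal G|\,\nu_{I\cup\{s\}}^r,$$
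where the sum is over those $\gamma$ that produce a word. Since $|\mathcal G|^{2/r}\le e^2$, inequalities (1) and (13) yield
$$\nu_I^2\le b_I+e^2r\sum_{s<\min I}\nu_{I\cup\{s\}}^2. \tag{14}$$

**Summation.** The same argument, applied to (12) with $t=n+1$ and $\Psi=\varphi(S_n)$, gives
$$\|w(\varphi)-E\varphi(S_n)\|_r^2\le e^2r\sum_{s\le n}\nu_{\{s\}}^2.$$
Iterate (14). The iteration ends after at most $n$ steps, and each nonempty set $I$ occurs exactly once. The result is at most
$$\sum_{I\ne\emptyset}(e^2r)^{|I|}\,b_I\le\sum_{q\ge1}\theta^q.\qquad∎$$

## Appendix C. Proof of Theorem 5.2

Let $\varphi_\pm(x)=\mathbf 1\{\pm x^{(1)}\ge\sqrt n\}$. By the central limit theorem, there is $\pi_0>0$ such that $E\varphi_\pm(S_n)\ge2\pi_0$ for large $n$. Tile $\mathbb R^d$ by cubes of side $n$.

**Step 1: reduction to Proposition 5.1.** Fix the map. Consider a flight of $n$ steps, under a policy without a seed, from a known point of a cube $\Delta$. We modify the readings in two ways.

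First, in the observation equation, round each coordinate of the nominal position $c_t$ down to a multiple of $\ell/n^2$. The rounded positions lie in a fixed set $\mathcal G$ within distance $Cn$ of $\Delta$, with $|\mathcal G|\le(Cn^3/\ell)^d$. Their first coordinates increase by at least $b+2$. Since $h_\ell$ is $C/\ell$-Lipschitz, the mean of each reading changes by at most $C/n^2$.

Secondly, set $K=2\sqrt{\log n}$. Replace the Gaussian density by the density proportional to $\exp(-\chi(y/\sigma))$, where $\chi(z)=z^2/2$ for $|z|\le K$ and $\chi(z)=K|z|-K^2/2$ otherwise. The two densities differ by at most $Ce^{-K^2/2}=C/n^2$ in total variation. The new log-density is $K/\sigma$-Lipschitz, so
$$|m|\le B:=e^{4H\sqrt{\log n}/\sigma}-1.$$

By coupling the readings step by step, these modifications change the joint law of the walk and the readings by at most $C/n$ in total variation. Take $r=C\log(n/\ell)$. Then $\theta$ is at most a constant times the left-hand side of (8).

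**Step 2: good cubes.** In the modified experiment, let $\mathcal D(\Delta,h)$ be the maximum of
$$E_{\mathbb Q}\Big[\sum_\pm|w(\varphi_\pm)-E\varphi_\pm(S_n)|\ \Big|\ h\Big]$$
over the $\mathcal G$-valued strategies of Proposition 5.1. There are finitely many admissible sequences $(c_1,\dots,c_n)$. Backward induction therefore provides a maximiser that is jointly measurable in the map and the readings. Applying (7) to it gives $E\mathcal D(\Delta,h)\le C\sqrt\theta$ for $\theta\le1/2$.

Call $\Delta$ *good* if $\mathcal D(\Delta,h)\le\pi_0/2$, and *bad* otherwise. This property depends only on the map within distance $Cn$ of $\Delta$, and $P(\Delta\text{ is bad})\le C\sqrt\theta$.

Suppose that $\Delta$ is good, and let $\widehat S$ be any estimator of $S_n^{(1)}$. Given the map, the probability that $|S_n^{(1)}-\widehat S|\ge\sqrt n$ in the modified experiment is at least
$$E_{\mathbb Q}\big[\mathbf 1_{\{\widehat S\le0\}}w(\varphi_+)+\mathbf 1_{\{\widehat S>0\}}w(\varphi_-)\,\big|\,h\big]\ge\tfrac32\pi_0.$$
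In the original experiment it is at least $\pi_0$ for large $n$.

Now take any policy and any time $s$. Condition on the map, the seed and all noises up to time $s$. Then $X_s$ is known, and the next $n$ steps form a flight of the above kind. Hence
$$E\big[|X_{s+n}-\widehat X_{s+n}|^2\,\big|\,h\big]\ge\pi_0n\,P(X_s\text{ lies in a good cube}\mid h). \tag{15}$$

**Step 3: every route often meets good cubes.** We use a Peierls counting argument. For $0\le s<n$, consider the cubes containing $X_{s+in}$, $0\le i<M$. Since the speed is bounded, there are at most $C_1^M$ possible sequences of cubes, over all $s$ and all trajectories.

The first coordinate advances by at least $3n$ between consecutive terms. There is thus an integer $C_2$ such that, along each sequence, cubes with indices congruent modulo $C_2$ are bad independently. If half of the cubes are bad, at least $M/(2C_2)$ bad cubes have congruent indices. The probability that this happens for some sequence is at most
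$$(2C_1)^M(C\sqrt\theta)^{M/(2C_2)}\le2^{-M},$$
provided the constant in (8) is small enough.

By the Borel–Cantelli lemma, for almost every map and all large $M$, every trajectory lies in a good cube for at least half of the times $s<Mn$. Summing (15) gives (9). ∎

## Appendix D. Proof of Lemma 6.1

Set $\omega=\sigma^2+R(0)=E_{\mathbb Q}Y_t^2$ and $\rho=K_0\sqrt N$. By Kolmogorov's inequality, the constant $K_0$ can be chosen so that
$$\mathcal E=\Big\{\max_{t\le n}|x+S_t|\le\rho-1\Big\}$$
has probability at least $1-\varepsilon/2$ for all $|x|\le2\sqrt N$.

### D.1 The line

Let $T=\sum_{t\le n}Y_t\int_{|s|\le\rho}h(c_t+s)\,ds$. Under $\mathbb Q$, it is centred with variance at most $C\sigma^2n\rho$. Under $P_x$, given a path in $\mathcal E$, its mean is $nA$, and the sensor noise contributes at most $C\sigma^2n\rho$ to its variance.

The remaining variance is obtained by summing and integrating
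$$\operatorname{Cov}\big(h(X_t)h(y),\,h(X_{t'})h(y')\big).$$
This covariance vanishes if the two pairs of points are at distance at least $1$. It also vanishes if one point is at distance at least $1$ from the other three. So both $X_{t'}$ and $y'$ must lie within distance $2$ of $\{X_t,y\}$, and the contribution is at most $Cn\rho$.

Take $\mathcal A=\{T\ge nA/2\}$. By Chebyshev's inequality, both error probabilities are at most $\varepsilon/2+C\sigma^2/\sqrt n$. The choice $n=\lceil C\sigma^4\rceil$, with $C$ large, gives the result and ensures that $\rho\le n$.

### D.2 The plane

Let $u$ be an integer such that $\lambda:=aA\log u\ge(1+\delta)\omega$. All limits below are taken as $u\to\infty$, uniformly over the $\sigma\ge1$ that satisfy this condition. Set
$$q=\lceil(\log\log u)^2\rceil,\qquad M=\lceil u^{\delta/2}\rceil,\qquad n=6Mqu,\qquad\tau_j=3(M+j)qu\quad(0\le j<M).$$
For large $u$, one has $N\le u^{1+\delta}$ and $\rho\le qu$. Moreover, $(C\log u)^{q}=u^{o(1)}$.

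Let $\mathcal T_j$ be the set of sequences $t=(t_1,\dots,t_q)$ such that $t_1-\tau_j$ and all gaps $t_i-t_{i-1}$ belong to $\{1,\dots,u\}$. Define
$$g_t(s)=\mathbf 1_{\{|s_1|\le\rho\}}\prod_{i=2}^qp_{t_i-t_{i-1}}(s_i-s_{i-1}),\qquad T_j=\sum_{t\in\mathcal T_j}\int g_t(s)\prod_{i\le q}Y_{t_i}\,h(c_{t_i}+s_i)\,ds.$$
On the support of $g_t$, the points $c_{t_i}+s_i$ form a chain, and $|s_i|\le(b+1)qu$.

**A Green function estimate.** For functions on the unit ball, let
$$\mathcal K\phi(z)=\sum_{t\le u}\int\tilde p_t(z'-z)R(z')\phi(z')\,dz'.$$
By (3), $\sum_{t\le u}\tilde p_t=a\log u\,(1+e)$ on the ball of radius $2$, with $\|e\|_\infty\le e_u\to0$. Set $K=\|R\|_1/A$ and $\zeta=4Ke_u$, and suppose that $K\zeta\le1/2$.

If $\|\phi-1\|_\infty\le\zeta$, then $\gamma:=A^{-1}\int R\phi\ge1-K\zeta$ and $\|\mathcal K\phi/\lambda-\gamma\|_\infty\le\zeta/2$. Thus $\mathcal K\phi/(\lambda\gamma)$ is again within $\zeta$ of $1$. By induction,
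$$\mathcal K^{q-1}1=\Gamma\phi,\qquad\|\phi-1\|_\infty\le\zeta,\qquad\Gamma\ge\big(\lambda(1-K\zeta)\big)^{q-1}. \tag{16}$$

**Moments under $\mathbb Q$.** The $T_j$ are centred and orthogonal. Lemma 3.1, with $F(\alpha,\alpha')=\alpha\alpha'$, gives
$$E_{\mathbb Q}T_j^2=\omega^qu\iint_{|s|,|s'|\le\rho}(R\,\mathcal K^{q-1}1)(s-s')\,ds\,ds'\le V:=2\pi\rho^2u\,\omega^q\|R\|_1\Gamma.$$
Apply (1) successively to $Y_{t_q},\dots,Y_{t_1}$, and then Lemma 3.2 with $r=4$. Since $\|Y_t\|_4^2\le C\omega$, we get
$$\|T_j\|_{L^4(\mathbb Q)}^2\le(C\omega)^q\sum_{t\in\mathcal T_j}\|g_t\|_2^2\le(C\omega)^qu\rho^2(\log u)^{q-1}\le C^qV. \tag{17}$$

**Second moment under $P_x$.** The map and the readings at times in $(\tau_j,\tau_j+qu]$ have density $\sum_IZ_I$ with respect to $\mathbb Q$. Here $I$ ranges over the subsets of that time interval, and $Z_I=E_S\prod_{t\in I}m(Y_t,h(X_t))$.

By (4), the $Z_I$ are orthogonal. They are also orthogonal to $T_j^2$ when $|I|>2q$, because each term of $T_j^2$ involves at most $2q$ readings. By (6) and the bound $\|\tilde p_t\|_\infty\le C/t$,
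$$\sum_{1\le|I|\le2q}E_{\mathbb Q}Z_I^2\le\frac{Cqu}{\tau_j}\sum_{i<2q}(C\log u)^i\le\frac{(C\log u)^{2q}}M.$$
The Cauchy–Schwarz inequality and (17) now give, for large $u$,
$$E_xT_j^2\le V\big(1+(C\log u)^qM^{-1/2}\big)\le2V. \tag{18}$$

**Mean under $P_x$.** Given a path in $\mathcal E$, Lemma 3.1 shows that $T_j$ has mean
$$\Phi_j=\sum_{t\in\mathcal T_j}\int\prod_{i=2}^qp_{t_i-t_{i-1}}(S_{t_i}-S_{t_{i-1}}+z_i-z_{i-1})\prod_{i\le q}R(z_i)\,dz.$$
Define $\Phi_j$ by this formula for all paths. These variables are i.i.d. By (16), their mean satisfies
$$\bar\Phi=u\int R\,\mathcal K^{q-1}1\ge uA\Gamma/2.$$
Moreover, $|\Phi_j|\le uC^q(\log u)^{q-1}\le C^q\bar\Phi$.

Given a path in $\mathcal E$, the $T_j$ are independent. Indeed, $T_j$ and its readings use the map only within distance $(b+1)qu$ of the nominal positions in its time interval. Between two such intervals, the plan advances by at least $2(b+3)qu$.

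**The test.** Take $\mathcal A=\{\sum_jT_j\ge M\bar\Phi/2\}$. Chebyshev's inequality and (18) give
$$\mathbb Q(\mathcal A)\le\frac{4V}{M\bar\Phi^2},\qquad P_x(\mathcal A^c)\le\frac\varepsilon2+\frac{32V}{M\bar\Phi^2}+\frac{16C^{2q}}M.$$
The last term tends to zero. Since $\rho^2\le CMqu$ and $\omega\le C\log u$, inequality (16) yields
$$\frac{M\bar\Phi^2}V\ge\frac{c\,\Gamma}{q\,\omega^q}\ge\frac{c\,(1+\delta/2)^{q-1}}{q\log u}\longrightarrow\infty.$$
Both errors are therefore at most $\varepsilon$ once $u\ge u_0$, where $u_0$ does not depend on $\sigma$. Take $u=\max\big(u_0,\lceil e^{(1+\delta)\omega/(aA)}\rceil\big)$. Running the argument with $\delta/3$ in place of $\delta$ gives (10). ∎

## Appendix E. Proof of Lemma 6.2

Let $M=\lfloor L/N\rfloor$. The case $M=0$ follows from $E_{\mathbb Q}W_L=1$.

Associate with a path the sequence $z_i(S)=\lfloor S_{iN}/\sqrt N\rfloor\in\mathbb Z^d$, $0\le i\le M$, where the floor is taken coordinatewise. Write $W_L=\sum_zW^z$, where $W^z$ is the contribution of the paths with $z(S)=z$. Only sequences $z$ realised by some path need be considered.

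Let $\mathcal A_i$ be the event of Lemma 6.1 for the plan $c_t+\sqrt Nz_i$ at times $iN<t\le iN+n$. Set $\chi_i=\varepsilon$ on $\mathcal A_i$ and $\chi_i=1$ elsewhere. Let $\chi=\prod_{i<M}\chi_i$.

Fix a path with $z(S)=z$, and take $n$ large enough that $2\sqrt N\le n$. The terrain used by $\mathcal A_i$ lies within distance $2(b+1)n$ of the true positions in its time window. Between consecutive windows, the true path advances by at least $3(N-n)\ge4(b+1)n+1$. Hence the $\chi_i$ are independent under $\mathbb Q$. They are also independent under the true law, given the path.

The first property gives $E_{\mathbb Q}\chi^{-1}\le2^M$. The second, together with the Markov property of the walk, Lemma 6.1 and Hoeffding's inequality, gives
$$E_{\mathbb Q}[\chi W^z]=E\big[\chi\,\mathbf 1_{\{z(S)=z\}}\big]\le\prod_{i<M}\min\big(2\varepsilon,\,Ce^{-c|z_{i+1}-z_i|^2}\big),$$
where $c$ and $C$ depend only on $b$. By subadditivity of the square root and the Cauchy–Schwarz inequality,
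$$E_{\mathbb Q}\sqrt{W_L}\le\sum_z\big(E_{\mathbb Q}\chi^{-1}\,E_{\mathbb Q}[\chi W^z]\big)^{1/2}\le\Big(\sum_{y\in\mathbb Z^d}\sqrt{2\min(2\varepsilon,Ce^{-c|y|^2})}\Big)^M.$$
By dominated convergence, the inner sum is at most $e^{-3}$ for small $\varepsilon$. ∎

## Appendix F. Proof of Theorem 6.3

Write $e_k=X_k-kv$ for the tracking error.

**Step 1: two posterior paths meet often.** Fix a multiple $k$ of $\Lambda$, and let $\Theta\ge1+E|e_k|^2$. Given the data $(h,Y_1,\dots,Y_k)$, draw $S'$ from the posterior law of the walk, independently of $S$. The paths $S$ and $S'$ have the same joint law with the data. This standard symmetry is also used in [11].

Set $e_k'=c_k-kv+S'_k$. Let $\tau\le k$ be the smallest $L\ge0$ such that $|S_{k-L}-S'_{k-L}|<1$. Fix $1\le L\le k$ and put $s=k-L$. For a walk $\zeta$ started at zero, define
$$\mathcal L(x,\zeta)=\prod_{t=s+1}^k\big(1+m(Y_t,h(c_t+x+\zeta_{t-s}))\big),\qquad W(x)=E_\zeta\mathcal L(x,\zeta).$$
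By (5), given the data and $S_s=x$, the remaining increments have density $\mathcal L(x,\cdot)/W(x)$ with respect to their prior law.

Let $\zeta'$ be an independent walk whose first step is instead uniform on the ball of radius $b+1$. Set
$$Z(x)=E_{\zeta,\zeta'}\Big[\mathcal L(x,\zeta)\mathcal L(x,\zeta')\,\mathbf 1\{|\zeta_i-\zeta_i'|\ge1\text{ for }1\le i\le L\}\Big].$$
If $|x-x'|<1$, the law of a first step from $x'$ is bounded by a constant times the law of this uniform step from $x$. Therefore,
$$P(\tau=L\mid\text{data},S_s,S'_s)\le\frac{C\,Z(S_s)}{W(S_s)W(S'_s)}. \tag{19}$$

The route in these expressions is random, so we compare it with a list of plans. For $y\ge1$, let
$$\mathcal F=\{|c_k-kv+S_s|\le y+bL\}.$$
This event contains $\{|e_k|\le y\}$ and is determined by the data and $S_s$. The route on $[s,k]$ is determined by $c_k-kv\in\mathbb Z^d$ and by the last $\lceil L/\Lambda\rceil$ corrections. On $\mathcal F$, it thus belongs to a list of plans that depends only on $S_s$ and has size at most
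$$C(y+L)^2(2\Lambda+1)^{2(L/\Lambda+1)}\le\mathcal N:=C(y+L)^2\Lambda^2e^{L/N}.$$

For each plan $\bar c$ in the list, form the readings $h(\bar c_t+S_t)+\eta_t$, $s<t\le k$, with the same noises. Let $W^{\bar c}$ and $Z^{\bar c}$ be the corresponding values at $S_s$. Given $S_s$, the map and these readings have density $W^{\bar c}$ with respect to $\mathbb Q$. Lemma 6.2 and (6) yield
$$E\big[(W^{\bar c})^{-1/2}\,\big|\,S_s\big]\le e^{3-3L/N},\qquad E\big[Z^{\bar c}/W^{\bar c}\,\big|\,S_s\big]=E_{\mathbb Q}Z^{\bar c}\le1.$$
On $\mathcal F$, the actual values $W(S_s)$ and $Z(S_s)$ coincide with those of one plan in the list. Summing over the list gives
$$E\big[\mathbf 1_{\mathcal F}W(S_s)^{-1/2}\big]\le\mathcal Ne^{3-3L/N},\qquad E\big[\mathbf 1_{\mathcal F}Z(S_s)/W(S_s)\big]\le\mathcal N. \tag{20}$$

Distinguish whether $W(S'_s)\le e^{2L/N}$ or not. In the first case, use Markov's inequality, the symmetry between $S$ and $S'$, and the first bound in (20). In the second case, use (19) and the second bound. This gives
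$$P(\tau=L,\ |e_k|\le y,\ |e_k'|\le y)\le C\mathcal Ne^{-2L/N}\le C(y+L)^2\Lambda^2e^{-L/N}.$$
Sum over all values of $\tau$ above $L$, and choose $y^2=e^{L/(4N)}$. Then
$$P(\tau>L)\le\frac{2\Theta}{y^2}+Cy^2\Lambda^5e^{-L/(2N)}\le C(\Theta+\Lambda^5)e^{-L/(4N)}. \tag{21}$$

**Step 2: the estimation error.** By definition of $\tau$,
$$|S_k-S'_k|\le1+|S_k-S_{k-\tau}|+|S'_k-S'_{k-\tau}|.$$
Set $L_1=\lceil CN\log(\Theta+\Lambda)\rceil$ with $C$ large. Apply Doob's inequality and (1) to each reversed walk. They bound the contribution of $\{\tau\le L_1\}$ to the eighth moment by $CL_1^4$. On the complement, $|S_k-S'_k|\le1+2b\tau$, and (21) bounds the contribution by a constant. By Jensen's inequality,
$$\|X_k-\widehat X_k\|_8^2\le\|S_k-S_k'\|_8^2\le C\,\Xi,\qquad\Xi:=\Lambda(1+\log\Theta). \tag{22}$$

**Step 3: the tracking error.** Let $\Theta_j=1+\max_{i\le j}E|e_{i\Lambda}|^2$. This is finite, since all steps are bounded. We use (22) with $\Theta=\Theta_j$ at every time $i\Lambda\le j\Lambda$.

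Fix one coordinate. In that coordinate, let $x_j$ be the value of $e_{j\Lambda}$, let $\epsilon_j$ be the absolute error of its rounded estimate, and let $\nu_j$ be the value of $S_{(j+1)\Lambda}-S_{j\Lambda}$. Considering separately the clipped and unclipped cases in (11) gives
$$|x_{j+1}|\le\max(|x_j|-\Lambda,\ \epsilon_j)+|\nu_j|.$$
Since $x_0=0$, iteration yields
$$x_{j+1}^2\le\sum_{i=0}^j\Big(\epsilon_{j-i}+\sum_{l=j-i}^j|\nu_l|-i\Lambda\Big)_+^2.$$

The term $i=0$ has expectation at most $C\Xi$. For $i\ge1$, set
$$\Upsilon_i=\epsilon_{j-i}+\sum_{l=j-i}^j\big(|\nu_l|-E|\nu_l|\big).$$
By (1) and (22), $\|\Upsilon_i\|_8^2\le Ci\,\Xi$. Also, $(i+1)E|\nu_l|\le2ib\sqrt\Lambda\le i\Lambda/2$. The $i$-th term is therefore at most $\Upsilon_i^8(i\Lambda/2)^{-6}$, whose expectation is at most $C\Xi^4\Lambda^{-6}i^{-2}$.

Summing over $i$ and over the coordinates gives $E|e_{(j+1)\Lambda}|^2\le C\Lambda(1+\log\Theta_j)^4$. As $\Theta_j$ is nondecreasing, it follows that $\Theta_j\le C\Lambda(1+\log\Theta_j)^4$ for every $j$. Hence
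$$\sup_j\Theta_j\le C\Lambda\log^4\Lambda\le CN\log^5N.$$

Between two update times, $e_k$ is a convex combination of its two endpoint values plus a random walk bridge with second moment at most $C\Lambda$. The same bound thus holds for all $k$. Finally, $E|X_k-\widehat X_k|^2\le E|e_k|^2$, because the conditional mean is at least as accurate as the estimator $kv$. ∎
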